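# Fast Local Polynomial Estimation Beyond Box Kernels: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Du showed that local polynomial regression with the box kernel can be evaluated exactly in polylogarithmic time per test point. They left smooth kernels and non-rectangular windows open. We classify all piecewise analytic kernels in every fixed dimension. If the pieces are exponential polynomials with flat boundaries, updates and queries take $O(\log^d n)$ time. If some piece is not an exponential polynomial, as for the Gaussian kernel, every real-arithmetic data structure must read $n-O(1)$ memory cells per query, whatever its size. In the remaining case some boundary is curved, as for the spherical Epanechnikov kernel. Here we prove polynomial lower bounds for every table of partial sums over convex or otherwise simple regions, even if queries may subtract, use unbounded coefficients and return approximations. For the standard spherical polynomial kernels in the plane, the resulting trade-off between update cost, query cost and accuracy is tight. No bound depends on a complexity conjecture.

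## 1 Introduction

Nonparametric smoothers are often applied to large data sets that keep growing while predictions are requested. Statistical theory treats the choice of kernel as a minor matter. For computation it can decide whether a prediction takes a few table lookups or a pass over the whole sample.

We observe $Y_i=m_0(X_i)+\xi_i$ at design points $X_1,\dots,X_n\in\mathbb R^d$ and estimate $m_0$ by local polynomial regression (Fan and Gijbels 1996). Direct evaluation costs order $n$ per test point.

Faster exact methods are known for particular kernels. Updating formulas handle univariate polynomial kernels (Seifert et al. 1994). Wang, Wu and Du (2018) treat the multivariate box kernel in $O(\log^d n)$ time per point, using binary indexed trees and inclusion–exclusion. Hofmeyr (2021) and Langrené and Warin (2021) cover products of polynomials and exponentials.

These methods omit the Gaussian kernel, the spherical Epanechnikov kernel and the radial tricube kernel of loess. Wang, Wu and Du expected smooth kernels and non-rectangular windows to require new techniques. Langrené and Warin list several kernels as incompatible with their decomposition, which does not exclude other decompositions.

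**Question 1.** Which kernels allow local polynomial estimates to be updated and queried in polylogarithmic time?

We find two obstructions, one analytic and one geometric. They divide the piecewise analytic kernels into three types.

| Type | Pieces | Examples for $d\ge2$ | Exact evaluation |
|---|---|---|---|
| I | exponential polynomials, flat boundaries | box, product Epanechnikov, $e^{-\lVert u\rVert_1}$, polynomials on polytopes | $O(\log^d n)$ per operation |
| II | exponential polynomials, a curved boundary | spherical uniform, Epanechnikov, biweight | sublinear, but at least $n^{1/3-o(1)}$ per operation for partial sum schemes |
| III | all others | Gaussian, logistic, Cauchy, radial tricube, $e^{-\lVert u\rVert_2}$ | $n-O(1)$ reads for any data structure |

At accuracy $n^{-C}$ only the geometric obstruction survives (Corollary 2). Our algorithms are assembled from known tools. The contribution is the converse, especially for type II.

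The closest earlier work on type II concerns range searching. The lower bounds of Fredman (1981), Chazelle (1989) and Arya, Mount and Xia (2012) forbid subtraction, so they do not cover inclusion–exclusion. Erickson (1996) treats divide-and-conquer algorithms for incidences. Larsen (2014) allows subtraction with bounded coefficients, and obtains $n^{1/4}$ per operation for halfplanes from discrepancy theory. Discrepancy gives nothing for the planar Epanechnikov kernel, whose Fourier transform is integrable.

We restrict the shape of the stored regions instead of the coefficients. This gives the sharp planar exponent $1/3$, for kernels that vanish to any finite order at the edge of the window.

Finally, methods such as the fast Gauss transform (Greengard and Strain 1991) approximate some type III kernels very quickly. Our results show that such methods have no exact counterpart that answers test points one at a time.

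## 2 Local polynomial regression

### 2.1 Estimator and kernels

Fix a dimension $d$, a degree $k$ and a kernel $K\ge0$ that is not zero almost everywhere. Constants $c,C$ depend only on these. Let $\psi(u)$ list the $D$ monomials of degree at most $k$, starting with $1$. For a test point $z$ and bandwidth $h$, put $u_i=(X_i-z)/h$ and

$$
\Gamma(z)=\sum_iK(u_i)\psi(u_i)\psi(u_i)^\top,\qquad 
\hat\theta(z)=\Gamma(z)^{-1}\sum_iK(u_i)\psi(u_i)Y_i .
$$

A query asks for the fitted coefficients $\hat\theta(z)$ whenever $\Gamma(z)$ is invertible. They determine the kernel sum

$$
S(z)=\sum_iK(u_i)Y_i=\big(\Gamma(z)\hat\theta(z)\big)_1. \tag{1}
$$

We identify kernels that agree almost everywhere, and require correct answers at almost every $z$.

Call $K$ *piecewise analytic* if, for some nonzero polynomial $P$, it is real analytic on each connected component of $\{P\ne0\}$. These finitely many restrictions are its *pieces*. Such a kernel is:

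- an *exponential spline* if each piece is an exponential polynomial, that is, a finite linear combination of functions $u^\alpha e^{\langle\lambda,u\rangle}$ with $\lambda\in\mathbb C^d$;
- *extendable* if each piece extends analytically to a neighborhood of the closure of its domain;
- *flat* if it is analytic outside finitely many hyperplanes.

Every exponential spline is extendable.

We say that $K$ has a *break of order $p$ and rank $\rho$* if, in suitable affine coordinates $u=(u',u_d)$,

$$
K(u)=a(u)+b(u)\,\big(u_d-\varphi(u')\big)_+^p \tag{2}
$$

near the graph of $\varphi$ over some ball. Here $a,b,\varphi$ are analytic, $b$ has no zeros, $p\ge0$ is an integer, and the normals $\nu(u')=(-\nabla\varphi(u'),1)$ span a space of dimension $\rho$. We read $x_+^0$ as $\mathbb I[x>0]$.

**Example 1.** The spherical kernel $K_p(u)=(1-\|u\|_2^2)_+^p$ is an exponential spline with a break of order $p$ and rank $d$. The Gaussian, logistic and Cauchy kernels are not exponential splines, because exponential polynomials are entire functions of exponential type. For $d\ge2$ neither is the tricube kernel $(1-\|u\|_2^3)_+^3$. It is analytic on the connected set $0<\|u\|_2<1$ but is not smooth at the origin.

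**Lemma 1.** An extendable kernel is either flat or has a break of rank at least 2.

*Proof.* Outside a closed semialgebraic set $Z_0$ of dimension at most $d-2$, the set $\{P=0\}$ is an analytic hypersurface with finitely many components (Bochnak, Coste and Roy 1998). Let $\mathcal H$ be the union of the hyperplanes that contain a component. Near each point of the hypersurface, $K$ is given on its two sides by two functions analytic in a full neighborhood.

Suppose these functions agree at every such point outside $\mathcal H$. Then $K$ is analytic outside $\mathcal H\cup Z_0$. Take a small ball $B$, disjoint from $\mathcal H$, around a point of $Z_0\setminus\mathcal H$. The set $B\setminus Z_0$ is connected, and $K$ agrees on an open part of it with the extension of a piece. They therefore agree on all of it, so $K$ is flat.

Otherwise the two functions differ near a point of a component that lies in no hyperplane. Write the surface locally as $u_d=\varphi(u')$. The difference is $(u_d-\varphi(u'))^pb(u)$ for some $p$, with $b$ not identically zero on the surface. Move to a point where $b\neq0$. By analyticity, the normals are not all parallel on any open part of this component. ∎

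### 2.2 Two models of computation

**Real cell-probe structures.** Fix the design. The memory is a countable list of real numbers $\mu_1(Y),\mu_2(Y),\dots$. A query reads cells one at a time. Each address, and the answer, is a measurable function of $z$ and the values already read.

We assume only that, on some set $\mathcal Y$ of response vectors of positive measure, each $\mu_j$ agrees with a function analytic near $\mathcal Y$. This covers real RAMs with arithmetic, comparisons, rounding and analytic functions. Indeed, their preprocessing has countably many execution paths, and one path is followed on a set of positive measure.

**Partial sum schemes.** Given the design and $h$, a scheme of *complexity* $R$ chooses arbitrary functions $T_1,\dots,T_R$ and a family $\mathcal A$ of $M$ regions. Every line must meet each region in at most $R$ intervals. The table holds

$$
\sum_{X_i\in A}Y_iT_\ell(X_i),\qquad A\in\mathcal A,\quad \ell\le R .
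$$

A query consults at most $t_q$ regions, adaptively, and receives all their entries. All other computation is free. The *update cost* $t_u$ is the average number of regions containing a design point. By convention $M,t_u,t_q\ge1$. A scheme has *accuracy* $\varepsilon$ if it returns $S(z)$ within $\varepsilon\sum_i|Y_i|$ for every $Y$.

Regions may be arbitrary convex sets, or Boolean combinations of a few convex or low-degree semialgebraic sets. The tables of Wang, Wu and Du are of this kind, as are range trees, $k$-d trees and quadtrees of moments.

In both models $\Gamma(z)$ is free, so by (1) lower bounds for $S$ also hold for $\hat\theta$. To make $\Gamma(z)$ invertible on a small ball of test points, add $D$ design points with response zero, in general position where the kernel is positive.

### 2.3 Main results

**Theorem 1 (classification).** Every piecewise analytic kernel is of exactly one of the following types.

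(I) *$K$ is a flat exponential spline.* Insertions, deletions and exact queries take $O(\log^dn)$ time each, using $O(n\log^{d-1}n)$ space.

(II) *$K$ is an exponential spline with a break of rank $\rho\ge2$.* Exact queries take $O(n^{1-1/d}\operatorname{polylog}n)$ time using linear space. But on worst-case designs, exact partial sum schemes of complexity $n^{o(1)}$ satisfy

$$
t_u\,t_q^2\ge n^{1-o(1)},\qquad M\,t_q^3\ge n^{2-o(1)} .
$$

If $t_q=n^{o(1)}$, then $M\ge n^{\rho-o(1)}$.

(III) *$K$ is not an exponential spline.* For every $n>D$ there is a design on which every exact real cell-probe structure reads at least $n-D$ cells for some query.

The lower bounds in (II) are the cases $\varepsilon=0$ and $r\in\{2,\rho\}$ of the next theorem.

**Theorem 2 (curved boundaries).** Let $K$ have a break of order $p$ and rank $\rho$. Fix $2\le r\le\rho$ and put $\kappa=\binom r2$. Given integers $n\ge2$, $R\ge1$, $1\le t\le n$, and $\varepsilon\ge0$, set

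$$
\Theta=\min\{n/t,\ \varepsilon^{-1/p}\}.
$$

If $\varepsilon=0$ or $p=0$, take $\Theta=n/t$, and when $p=0$ assume $\varepsilon\le c/R$. There is a design of at most $n$ points on which every scheme of complexity $R$, accuracy $\varepsilon$ and query cost at most $t$ satisfies

$$
t_u\ge\frac{c\,\Theta^{r-1}}{t^\kappa R^{3r}\log^rn},\qquad 
M\ge\frac{c\,\Theta^{r}}{t^\kappa R^{3r}\log^rn}.
$$

**Theorem 3 (matching schemes).** The following schemes exist for every design of $n\ge2$ points. In (c) and (d), $0<\varepsilon<1$.

(a) Every exponential spline has an exact scheme with $R,t_q=O(1)$ and $M=O(n^d)$.

(b) For $d=2$, fixed $\beta>0$ and $1\le t\le\sqrt n$, every exponential spline has an exact scheme with $R=O(\log n)$, $t_q=O(t^{1+\beta}\log n)$ and $t_u=O(nt^{-2}\log n)$.

(c) For $d=2$, $p\ge1$ and $t\ge4$, the kernel $K_p$ has a scheme of accuracy $\varepsilon$ with $R=O(1)$, $t_q=O(t\log n)$ and $t_u=O((1+\varepsilon^{-1/p}/t)\log n)$.

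(d) Every flat, extendable, compactly supported kernel has a scheme of accuracy $\varepsilon$ with $R=O(\log^d(2/\varepsilon))$ and $t_u,t_q=O(\log^dn)$.

## 3 Our method

This section proves the upper bounds in Theorem 1, and Theorem 3.

### 3.1 Sufficient statistics

Let $q$ be an exponential polynomial. As $z$ varies, the functions $x\mapsto q((x-z)/h)(x-z)^\alpha$ with $|\alpha|\le2k$ stay in a fixed finite-dimensional space. Their coordinates in a fixed basis take constant time to compute, given exponential and trigonometric functions.

For an exponential spline, let $T_\ell$ run over such bases for all pieces. It then suffices to sum $T_\ell(X_i)$ and $Y_iT_\ell(X_i)$ over $X_i\in z+h\Omega$, for the domain $\Omega$ of each piece.

### 3.2 The univariate case and indexed trees of sets

For $d=1$ these sums are differences of prefix sums, which the tree of Fenwick (1994) provides. We need the same tree for sets that are not nested.

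**Lemma 2.** Given sets $B_0,\dots,B_L$ with $L\ge2$, there is a family of regions, each equal to $B_0$ or to some $B_i\setminus B_j$, with two properties. Each $\mathbb I_{B_i}$ is a signed sum of $O(\log L)$ of their indicators. A point whose membership changes $w$ times along the sequence lies in $O((w+1)\log L)$ of them.

*Proof.* Let $j^-$ be $j$ with its lowest nonzero bit removed. Take $B_0$ and all the sets $B_j\setminus B_{j^-}$ and $B_{j^-}\setminus B_j$. Telescoping along $i,i^-,i^{--},\dots,0$ gives the first property. Each step of the sequence lies in $O(\log L)$ intervals $(j^-,j]$, which gives the second. ∎

### 3.3 Flat boundaries in multiple dimensions

An *orthant* is an intersection of open or closed halfspaces with linearly independent normals. The next lemma uses the relations of Varchenko and Gelfand (1987).

**Lemma 3.** The indicator of a finite intersection of open or closed halfspaces $H_j$ is an integer combination of indicators of orthants.

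*Proof.* Suppose the normals are dependent. Then the affine functions $g_j$ defining the halfspaces satisfy a relation $\sum_{j\in I}a_jg_j\equiv a_0$ with $a_j\ne0$ for $j\in I$. Of $H_j$ and its complement, let $H_j^+$ be the one on which $a_jg_j\ge0$, and $H_j^-$ the other.

One of $\bigcap_IH_j^+$ and $\bigcap_IH_j^-$ is empty. This is immediate if $a_0\neq0$. If $a_0=0$, fix $j\in I$ and choose the sign for which $H_j^\pm$ is open.

Thus a product of factors $\mathbb I_{H_j}$ or $1-\mathbb I_{H_j}$ vanishes identically. Expanding it expresses $\prod_I\mathbb I_{H_j}$ through shorter products. Now induct on the number of halfspaces. ∎

*Proof of Theorem 1(I).* By analytic continuation, $K$ is a single exponential polynomial on each cell of a hyperplane arrangement. Lemma 3 reduces a query to $O(1)$ sums over translated orthants. Each is an orthogonal range sum in a fixed linear coordinate system. Dynamic range trees support such sums, insertions and deletions in $O(\log^dn)$ time and $O(n\log^{d-1}n)$ space (Willard and Lueker 1985). ∎

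*Proof of Theorem 3(d).* Near each point of the closure of a cell of the arrangement, $K$ agrees on that cell with the analytic extension of one piece. By compactness, the support is covered by a fixed grid of cubes on which the Taylor series of these extensions converge geometrically.

Truncate the series at degree $O(\log(2/\varepsilon))$. The result is within $\varepsilon$ of $K$, and is polynomial on each of a fixed finite family of polyhedra. Apply Lemma 3 with the monomials as statistics. The regions of the range trees are convex. ∎

### 3.4 Curved boundaries

Weighted sums over semialgebraic ranges of bounded complexity take $O(n^{1-1/d}\operatorname{polylog}n)$ time with linear space (Agarwal, Matoušek and Sharir 2013). This gives the upper bound in Theorem 1(II).

The translates $z+h\Omega$ cut out $O(n^d)$ subsets of the design, by the sign-pattern bound of Warren (1968). Storing one translate for each subset proves Theorem 3(a).

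*Proof of Theorem 3(b).* We follow the usual combination of primal and dual structures (Chazelle, Sharir and Welzl 1992). Treat each piece $\Omega$ separately.

Given $n'$ points in the plane and an integer $E$, some curve of degree at most $E$ leaves at most $Cn'/E^2$ points in each component of its complement (Guth and Katz 2015). A curve of bounded degree meets $O(E)$ of these components. Apply this partition recursively, with $E$ a large constant, until each node holds at most $n/t^2$ points. Store each node as a region.

A query descends only into components met by the boundary of $z+h\Omega$. Every other child lies inside or outside that set. If $E$ is large enough in terms of $\beta$, the query visits $O(t^{1+\beta})$ nodes.

Each partitioning curve splits into $O(1)$ points and monotone arcs. The query set meets an arc in $O(1)$ subarcs. Apply Lemma 2 to the initial segments of each arc to handle the design points on it.

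Now consider a leaf with $n'\le n/t^2$ points. The curves $\{z:P((X_i-z)/h)=0\}$ divide the plane into $O(n'^2)$ faces, and each curve is divided into $O(n')$ edges. Walk around a spanning tree of the adjacency graph of the faces. This gives a sequence of translates $z+h\Omega$, visiting every face, along which each point changes membership $O(n')$ times. Apply Lemma 2 to this sequence and intersect its regions with the leaf.

Each visited node costs $O(\log n)$ reads. Each point lies in $O(nt^{-2}\log n)$ regions. Each region is an intersection of $O(\log n)$ sets of bounded complexity. ∎

*Proof of Theorem 3(c).* The construction resembles that of Arya, Malamatos and Mount (2005). Take $h=1$, a grid of squares of side $1/t$, and $\delta=c\,\varepsilon^{1/p}$. The squares inside the query disc form runs in $O(t)$ rows, and Lemma 2 handles each row.

The circle meets $O(t)$ squares. For such a square $Q$ with center $x_0$, write $z=x_0+\tau v$ with $v$ a unit vector, so that $|\tau-1|\le1/t$. Round $v$ to a vector $v'$ in a fixed net of $O(1+1/(t\delta))$ unit vectors, with $\|v-v'\|_2\le t\delta$. Put $z'=x_0+\tau v'$. For $x\in Q$,

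$$
\|x-z\|_2^2-\|x-z'\|_2^2=-2\tau\langle x-x_0,v-v'\rangle=O(\delta).
$$

Sum $Y_i(1-\|X_i-z\|_2^2)^p$ over the points of $Q$ in the unit disc about $z'$. A misclassified point has its weight changed by $O(\delta^p)$, which is at most $\varepsilon$.

For fixed $Q$ and $v'$ these subsets of $Q$ are nested as $\tau$ varies. By Lemma 2, each net vector contributes $O(\log n)$ to the update cost, and each square costs $O(\log n)$ reads. ∎

### 3.5 Summary of time and space complexity

Combining Theorems 2 and 3 with Lemma 1 gives two corollaries.

**Corollary 1.** Consider schemes of complexity $n^{o(1)}$, and ignore factors $n^\beta$ for arbitrarily small $\beta>0$. For $K_p$ with $p\ge1$ in the plane, the least worst-case update cost is

$$
t_u=1+\min\left\{\frac n{t_q^2},\ \frac{\varepsilon^{-1/p}}{t_q}\right\}.
$$

The balanced cost per operation is therefore $\min\{n^{1/3},\varepsilon^{-1/(2p)}\}$. For exact evaluation, $t_u=1+n/t_q^2$ for every planar kernel of type II. In dimension $d\ge2$, exact queries of cost $n^{o(1)}$ for $K_p$ require $n^d$ regions, and this many suffice.

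**Corollary 2.** Let $K$ be extendable and compactly supported, and fix any $C_0>0$. Schemes of accuracy $n^{-C_0}$ with polylogarithmic $R$, $t_u$ and $t_q$ exist for all designs if and only if $K$ is flat.

## 4 Lower bounds

Rescale the design so that $h=1$.

### 4.1 Pieces that are not exponential polynomials

The proof of Theorem 1(III) combines the classical description of finite-dimensional translation-invariant spaces (Levi-Civita 1913) with a dimension count of the kind used for polynomial evaluation with preprocessing (Pan 1966).

Choose $u_0$ in the domain of a piece that is not an exponential polynomial. Let $U$ be a small ball about $0$.

The functions $z\mapsto K(x-z)$ on $U$, for $x$ near $u_0$, span an infinite-dimensional space. Otherwise their span would be closed under limits, and would contain every derivative $z\mapsto\partial^\alpha K(u_0-z)$. For each coordinate $j$ there would then be a nonzero polynomial $q_j$ with $q_j(\partial_j)K=0$ near $u_0$. Solving these equations one variable at a time would make the piece an exponential polynomial.

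Put $n'=n-D$, and choose $X_1,\dots,X_{n'}$ so that the coordinates of $F(z)=(K(X_i-z))_{i\le n'}$ are linearly independent on $U$. Then $S(z)=\langle F(z),Y\rangle$. Suppose every query reads $t<n'$ cells, padding shorter queries if necessary.

There are countably many address sequences. Hence there is a bounded set $W\subset U\times\mathcal Y$ of positive measure on which the answer is correct and the same addresses are read. Write $\mu(Y)\in\mathbb R^t$ for their contents. By Fubini's theorem,

$$
\int_{U^{t+1}}\big|\{Y:(z_l,Y)\in W\text{ for all }l\}\big|\,dz_0\cdots dz_t
=\int\big|\{z:(z,Y)\in W\}\big|^{t+1}dY>0 .
$$

By analyticity, $F(z_0),\dots,F(z_t)$ are independent for almost every tuple. Fix such a tuple for which the set $\mathcal Y'$ in the first integrand has positive measure. On $\mathcal Y'$, the vector $\mu(Y)$ determines all the numbers $\langle F(z_l),Y\rangle$.

Some affine subspace parallel to the span of the $F(z_l)$ meets $\mathcal Y'$ in a set of positive $(t+1)$-dimensional measure. On that subspace these numbers determine $Y$. So an analytic map from an open subset of $\mathbb R^{t+1}$ to $\mathbb R^t$ is injective on a set of positive measure.

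This is impossible. Outside a null set the map has locally constant rank, and there it is a coordinate projection in suitable local coordinates. A set on which such a projection is injective is null, again by Fubini's theorem. This proves Theorem 1(III). ∎

### 4.2 A hard design for curved boundaries

We turn to Theorem 2. The design will lie on parallel lines, each of which the break crosses once. We show that most crossings must be matched by the boundary of a consulted region. We then show that a region rarely matches $r$ crossings at once. This last count follows the pattern of Fredman (1981) and Chazelle (1989).

Affine maps preserve lines, so we may work in the coordinates of (2). Choose $r$ points with independent normals, join them by a path in the ball, and approximate it by a polynomial path $\gamma$. There are then vectors $e_1,\dots,e_r\in\mathbb R^d$ for which the analytic functions

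$$
f_l(s)=\langle\nu(\gamma(s)),e_l\rangle
$$

are linearly independent. Their Wronskian is nonzero somewhere. After translating, assume it is nonzero at $s=0$, and that $\gamma(0)=0$ and $\varphi(0)=0$.

On the vertical line through $(\gamma(s),0)$, the break of the kernel centered at $z=(z',z_d)$ lies at height

$$
H_s(z)=z_d+\varphi(\gamma(s)-z').
$$

Let $z$ be uniform on the cube $Z=[-\zeta,\zeta]^d$. Fix small constants $y_0$, $s_*$ and $\zeta$, in that order. We require that (2) hold at $(\gamma(s),y)-z$ and that $|H_s(z)|<y_0/2$, for all $0\le s\le s_*$, $|y|\le2y_0$ and $z\in Z$. Each $H_s(z)$ has density at most $1/(2\zeta)$.

**Lemma 4.** If $s_*$ and $\zeta$ are small enough, then for distinct $s_1,\dots,s_r\in[0,s_*]$ and intervals $I_1,\dots,I_r$ of length $\delta$,

$$
\Pr\big[H_{s_i}(z)\in I_i\text{ for all }i\big]\le\frac{C\delta^r}{\prod_{i<j}|s_i-s_j|}.
$$

*Proof.* Let $g_1,\dots,g_r$ be sufficiently close to $f_1,\dots,f_r$ in $C^{r-1}[0,s_*]$. Dividing $\det(g_l(s_i))$ by the Vandermonde product gives the determinant of the divided differences $g_l[s_1,\dots,s_i]$. These are close to $f_l^{(i-1)}(0)/(i-1)!$. Hence

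$$
|\det(g_l(s_i))|\ge c\prod_{i<j}|s_i-s_j|. \tag{3}
$$

Restrict the map $z\mapsto(H_{s_i}(z))_i$ to a slice of $Z$ parallel to the span of the $e_l$. Its Jacobian matrix is $(g_l(s_i))$ with $g_l(s)=\langle\nu(\gamma(s)-z'),e_l\rangle$, so (3) applies.

It also applies to the average of the Jacobian along any segment in the slice. The map is therefore injective on the slice. Change variables and integrate over slices. ∎

Choose constants $C_1$ large, then $c_0$ small, then $C_2$ large. Put

$$
J=4rt,\qquad N=\lceil C_1R\rceil,\qquad \eta=C_2\max\{t/n,(R\varepsilon)^{1/p}\},\qquad\delta=N\eta ,
$$

omitting the second term of the maximum if $p=0$. Then $\eta\le C_2R/\Theta$ and $R\varepsilon\le c_0\eta^p$.

We may assume $R\eta\le c_0$. Otherwise $\Theta\le CR^2$, and both claims of Theorem 2 follow from $t_u,M\ge1$.

For $j=1,\dots,J$, put $s_j=s_*j/J$. *Column* $j$ consists of points $(\gamma(s_j),y)$ with $y\in\eta\mathbb Z$, grouped into consecutive *blocks* of $N$ points. A block starting at height $y$ has the interval $[y,y+\delta)$. Use just enough blocks for their intervals to cover $[-y_0/2,y_0/2]$. The design has at most $CJ/\eta\le n/2$ points.

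### 4.3 Blocks that must be split

Fix a scheme for this design, and let $\mathcal T$ be the span of $T_1,\dots,T_R$. A region *splits* a block if it contains some but not all of its points. Write $v_z$ for the function $x\mapsto K(x-z)$. Let $\mathcal A(z)$ be the set of regions that the query $z$ consults when $Y=0$.

**Lemma 5.** If no region in $\mathcal A(z)$ splits a block, then $v_z$ is uniformly within $\varepsilon$ of an element of $\mathcal T$ on that block.

*Proof.* Let $Y$ be supported on the block and orthogonal there to $\mathcal T$. Every entry of every region in $\mathcal A(z)$ is zero. The query therefore behaves as it does for $Y=0$, and returns $0$. Hence $|\langle v_z,Y\rangle|\le\varepsilon\|Y\|_1$. The claim follows from the duality of $\ell_1$ and $\ell_\infty$. ∎

The interval of a block in column $j$ contains $N$ open *gaps* $(y,y+\eta)$. Call a gap *interior* if the heights $y-p\eta,\dots,y+(p+1)\eta$ all belong to the block. Call it *cheap* if it is interior and, for some $z\in Z$ with $H_{s_j}(z)$ in the gap, $v_z$ is uniformly within $\varepsilon$ of $\mathcal T$ on the block.

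**Lemma 6.** A block has at most $(p+1)R$ cheap gaps.

*Proof.* Let $\Delta$ be the forward difference with step $\eta$ along the column. For an interior gap $G=(y,y+\eta)$, define

$$
\Lambda_G(v)=\Delta^pv(y+\eta)-\Delta^pv(y-p\eta).
$$

The coefficients of $\Lambda_G$ have absolute sum $2^{p+1}$.

Suppose the break lies in $G$. The first difference then uses only points above it, and the second only points below it. By (2), $\Lambda_G(v_z)=\eta^p(p!\,b+O(\eta))$, with $b$ evaluated at the break. Thus $|\Lambda_G(v_z)|\ge c\eta^p$.

If the break lies in a gap at least $p+1$ positions away, then $v_z$ is smooth across all the points used. In that case $|\Lambda_G(v_z)|\le C\eta^{p+1}$.

If there were more than $(p+1)R$ cheap gaps, then $R+1$ of them, $G_0,\dots,G_R$, would have positions congruent modulo $p+1$. Let $w_0,\dots,w_R\in\mathcal T$ be the corresponding approximants. The matrix $(\Lambda_{G_i}(w_l))$ has diagonal entries of absolute value at least $c\eta^p-2^{p+1}\varepsilon$. Its other entries have absolute value at most $C\eta^{p+1}+2^{p+1}\varepsilon$.

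Since $R\eta\le c_0$ and $R\varepsilon\le c_0\eta^p$, the matrix is strictly diagonally dominant. It thus has rank $R+1$, contradicting $\dim\mathcal T\le R$. ∎

Each block has $2p+1$ gaps that are not interior. So cheap and non-interior gaps make up a fraction at most $(3p+2)R/N$ of each column. For $C_1$ large, $H_{s_j}(z)$ falls in one of them with probability at most $1/2$.

Call column $j$ *active* for $z$ if $H_{s_j}(z)$ falls in any other gap. By Lemma 5, in every active column the block whose interval contains the break is split by a region in $\mathcal A(z)$. The expected number of active columns is at least $J/2$.

### 4.4 Counting

For a region $A$, let $n_A$ be the number of blocks it splits. A line meets $A$ in at most $R$ intervals, so $A$ splits at most $2R$ blocks in each column.

Let $a_A(z)$ be the number of blocks split by $A$ whose interval contains the break in their column. Every integer $a\ge0$ satisfies $a\le r-1+\binom ar$. Hence, for almost every $z$,

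$$
\#\{\text{active columns}\}\le\sum_{A\in\mathcal A(z)}a_A(z)\le(r-1)t+\sum_{A\in\mathcal A}\binom{a_A(z)}r .
$$

Taking expectations and using $J=4rt$ gives

$$
\sum_{A\in\mathcal A}\mathbb E\binom{a_A(z)}r\ge J/4. \tag{4}
$$

The blocks counted by $a_A(z)$ lie in distinct columns. By Lemma 4, given blocks in columns $j_1<\dots<j_r$ all contain the break with probability at most

$$
C\delta^rJ^\kappa\prod_{l=1}^{r-1}(j_{l+1}-j_l)^{-1}.
$$

There are $n_A$ choices for the first block, and at most $2R$ choices in each later column. Summing the harmonic series yields

$$
\mathbb E\binom{a_A(z)}r\le C\,n_A\,\delta^rJ^\kappa(R\log J)^{r-1}.
$$

With (4) and $\delta\le CR\eta$, this gives

$$
\sum_An_A\ge\frac{c\,J^{1-\kappa}\eta^{-r}}{R^{2r-1}\log^{r-1}J}. \tag{5}
$$

A region contains a point of every block it splits, so the left side of (5) is at most $CJt_u/\eta$. It is also at most $2RJM$. Therefore

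$$
t_u\ge\frac{c\,\eta^{1-r}}{J^\kappa R^{2r-1}\log^{r-1}J},\qquad 
M\ge\frac{c\,\eta^{-r}}{J^\kappa R^{2r}\log^{r-1}J}.
$$

Substituting $J=4rt$ and $\eta\le C_2R/\Theta$ proves Theorem 2. Together with Lemma 1, this completes the proof of Theorem 1. ∎

## 5 Discussion

**Bandwidths chosen at query time.** Locally adaptive procedures supply $h$ together with $z$. If all pieces are polynomials, the algorithms of Theorem 1 work unchanged with monomials as statistics.

If some piece is not a polynomial, every exact real cell-probe structure needs $n-D$ reads. It remains to check this when the piece is an exponential polynomial with a frequency $\lambda\neq0$. The functions $x\mapsto K((x-z)/h)$ then involve infinitely many frequencies $\lambda/h$, so they span an infinite-dimensional space. Section 4.1 now applies with $(z,h)$ in place of $z$. Thus the fast recursions for the Laplace kernel cannot be extended to local bandwidths.

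**Scope of the lower bounds.** All bounds concern worst-case designs and arbitrary responses. Theorem 1(III) holds for any preprocessing, but concerns exact answers at test points not known in advance.

Theorem 2 allows approximation but holds only for partial sum schemes. It does not cover tables of arbitrary linear forms, such as many Fourier coefficients. A polynomial lower bound in that generality appears to require progress on sparse matrix factorization, for which only slightly superlinear explicit bounds are known (Kumar and Volk 2019).

**Remaining gaps.** The update–query trade-off is tight in the plane. For spherical kernels in higher dimensions, we have matching bounds only for the table size needed by fast queries. With near-linear space and no limit on update cost, the planar query cost lies between $n^{1/3-o(1)}$ and $n^{1/2+o(1)}$.

## 6 Conclusion

Among piecewise analytic kernels, exact updating of partial sums in polylogarithmic time is possible precisely for flat exponential splines. For any other kernel, either a piece forces every data structure to read almost as many cells as there are observations, or a curved boundary forces every partial sum scheme to pay a polynomial cost. Allowing a polynomially small error removes the first obstruction for extendable, compactly supported kernels, but it does not remove the second.
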